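# The Limiting Minimax Power of Tests for Triadic Dependence in a Dense Network with Misspecified Edge Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of fit for an inhomogeneous random graph (IRG) can reject because the edges are dependent, or because the edge probabilities are slightly wrong. We determine how well one dense network separates these explanations. Our null hypothesis contains every IRG on $n$ vertices whose edge probabilities are, at each vertex, within root mean square distance $\delta$ of a given density $p$. The alternative is an edge–two-star–triangle exponential random graph with limiting density $p$. We assume that it lies in a single non-critical ferromagnetic phase or in the Dobrushin regime, that its triangle coefficient is non-zero, and that its effective two-star coefficient is non-negative.

We find the limit of the best possible power in closed form. It equals one up to an explicit threshold $\delta^*$ of order $n^{-1/6}$, then decreases, and equals the level of the test from about $1.236\,\delta^*$ onwards. Between the thresholds, an optimal test rejects when the network has too few signed hexagons for its triangles. Under the same conditions, the first threshold remains sharp for models with arbitrary connected subgraph terms.

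## 1 INTRODUCTION

Social networks often contain more triangles than their density would suggest, and there are two competing explanations (see for example Peixoto, 2022). Edges may influence one another, as in an exponential random graph model (ERGM). Or they may be independent with unequal probabilities, as in an inhomogeneous random graph (IRG).

Building on Xu and Reinert (2021), Fatima and Reinert (2025) gave a kernel Stein test of a fully specified IRG from one network, aimed at alternatives with dependent edges. When all fitted models are rejected, they read this as a sign of dependence. However, edge probabilities are rarely known exactly, and a test of a simple null hypothesis also reacts to errors in them. How much evidence for dependence remains once such errors are allowed?

Existing tests address different questions. Dan and Bhattacharya (2020) test one matrix of edge probabilities against others, with independent edges on both sides. Gao and Lafferty (2017) and Jin et al. (2021) use subgraph counts to test null hypotheses with one unknown parameter per vertex. The closest testing result is that of Bresler and Nagaraj (2018), who distinguish a two-star ERGM from an Erdős–Rényi graph of unknown density. Their null hypothesis has one free parameter, whereas ours has one for every vertex pair.

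There are also structural comparisons between the two model classes. Many dense ERGMs are close to Erdős–Rényi graphs in cut distance (Chatterjee and Diaconis, 2013) and in Hamming transport distance (Reinert and Ross, 2019; Winstein, 2026). Eldan and Gross (2018) approximate general ERGMs by mixtures of IRGs, up to changing $o(n^2)$ edges. These distances are too weak to limit the power of a test. In the other direction, Chanpuriya et al. (2021) bound the number of triangles in an IRG in terms of the sum of its squared edge probabilities.

In this paper, we solve the testing problem asymptotically for a constant reference probability. Under the conditions on the ERGM in Assumption 4.1, our contributions are the following.

1. For the edge–two-star–triangle model, we find the limiting minimax power at every significance level and every tolerance. It has two phase transitions.
2. We give a test which attains this power whenever it exceeds the level. The test does not use the interaction parameters.
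3. For general ERGMs, we show that the first transition is the exact boundary for consistent testing.
4. Beyond the second transition, we show that the edge–two-star–triangle model is, up to a vanishing total variation error, a mixture of null models.

## 2 BACKGROUND

### 2.1 A Tolerant Null Hypothesis

A graph on $n$ vertices is a vector $\mathbf x=(x_s)\in\{0,1\}^N$, indexed by the $N=\binom n2$ vertex pairs $s=uv$. Under $\mathbb P_{\mathbf p}$, the edge indicators are independent with means $p_s$. We write $\mathbb P_p$ if all means equal $p$.

Fix $p\in(0,1)$ and put $\sigma^2=p(1-p)$. For a tolerance $\delta$, the null hypothesis is
$$\mathcal P_n(\delta)=\Big\{\mathbf p:\ \max_u\frac1n\sum_{v\ne u}(p_{uv}-p)^2\le\delta^2\Big\}.$$
The *size* of a possibly randomised test is its largest rejection probability over $\mathcal P_n(\delta)$.

### 2.2 Exponential Random Graph Models

Let $G_0$ be a single edge and let $G_1,\dots,G_m$ be connected graphs. Suppose that $G_i$ has $e_i$ edges, $s_i$ two-stars (pairs of adjacent edges) and $t_i$ triangles. With $t(G,\mathbf x)$ the homomorphism density, the ERGM with fixed parameters $\beta_i$ is
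$$\mathbb Q_n(\mathbf x)\propto e^{H(\mathbf x)},\qquad H(\mathbf x)=n^2\sum_i\beta_i\,t(G_i,\mathbf x).$$
We call it a *triad model* if only edges, two-stars and triangles are used. In the regimes considered here, its limiting density $p$ is the maximiser of
$$\mathcal L(z)=\sum_i\beta_iz^{e_i}-\tfrac12z\log z-\tfrac12(1-z)\log(1-z).$$
Its *effective two-star and triangle coefficients* are
$$a=2\sum_i\beta_is_ip^{e_i-2},\qquad b=6\sum_i\beta_it_ip^{e_i-3};$$
compare Ding and Fang (2024). We write $\mathrm{Pow}_n(\alpha,\delta)$ for the largest power against $\mathbb Q_n$ of a test of size at most $\alpha$.

### 2.3 Signed Subgraph Counts

For a symmetric matrix $Z$ with zero diagonal and a graph $F$, let
$$T_F(Z)=\sum_{\phi}\ \prod_{ij\in F}Z_{\phi(i)\phi(j)},$$
where $\phi$ runs over the injections from the vertices of $F$ to $\{1,\dots,n\}$. We write $C_\ell$ when $F$ is a cycle with $\ell$ edges and $P_\ell$ when it is a path with $\ell$ edges. We write $T_\bowtie$ for the bowtie, which consists of two triangles with one common vertex.

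Throughout, $Y$ has off-diagonal entries $y_s=x_s-p$, and $\eta$ has off-diagonal entries $p_s-p$. Under $\mathbb P_{\mathbf p}$, the count $T_F(Y)$ is unbiased for $T_F(\eta)$. Such counts are studied in Janson (1994), Bubeck et al. (2016) and Banerjee and Ma (2017).

## 3 A HEXAGON TEST

In this section $\delta_n\asymp n^{-1/6}$, and $d=n\delta_n^2$. The proofs are in Section B of the Supplementary Material.

### 3.1 A Constraint on Independent Edges

Define
$$\Gamma(Z)=\frac{4C_3^2}{n\nu}+2\Big(\frac{P_2}n\Big)^3-\Big(\frac{P_3}n\Big)^2-nd^3-2T_\bowtie-C_6,\qquad \nu=\max\Big\{1-\frac{C_3^2}{n^2d^3},\ \frac1{\log n}\Big\},$$
with all counts evaluated at $Z$. For $j=1,2$, let $\mathcal T_j$ be the set of matrices with
$$\|Z\|\le j\sqrt n\log n,\qquad |C_4(Z)|\le jn^{2.1},\qquad |C_5(Z)|\le jn^{2.6},$$
where $\|\cdot\|$ is the operator norm.

**Proposition 3.1.** *Uniformly over $\mathbf p\in\mathcal P_n(\delta_n)$ with $\eta\in\mathcal T_2$, we have $\Gamma(\eta)\le o(n^3)$.*

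Thus small errors which create many triangles, but few four-cycles and five-cycles, must also create hexagons.

### 3.2 The Test

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

> **Algorithm 1: Testing $\mathcal P_n(\delta_n)$**
>
> **Input:** network $\mathbf x$, reference probability $p$, tolerance $\delta_n$, level $\alpha$.
>
> 1. Form the centred adjacency matrix $Y$. If $Y\notin\mathcal T_1$, do not reject.
> 2. Otherwise compute $\Gamma(Y)$.
>
> **Output:** reject if $\Gamma(Y)>z_\alpha\sqrt{12}\,\sigma^6n^3$.

**Proposition 3.2.** *The size of Algorithm 1 is at most $\alpha+o(1)$.*

## 4 THEORETICAL PROPERTIES

**Assumption 4.1.** We have $a\ge0$ and $b\neq0$, and one of the following holds.

1. (Ferromagnetic) $\beta_i\ge0$ for $i\ge1$, and $\mathcal L$ has a unique global maximiser $p$, with $\mathcal L''(p)<0$.
2. (Dobrushin) $\sum_{i\ge1}|\beta_i|e_i(e_i-1)<2$. In this case $\mathcal L''<0$ everywhere.

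Condition 1 holds for almost every ferromagnetic parameter, including at low temperature (Bresler et al., 2024). It gives $a,b>0$ as soon as some $G_i$ with $\beta_i>0$ contains a triangle.

In all three theorems, Assumption 4.1 holds, $\alpha\in(0,1)$ is fixed, and
$$\Big(\frac{\delta_n}{\delta_n^*}\Big)^6\to\rho\in(0,\infty),\qquad\text{where}\quad\delta_n^*=p(1-p)\,|b|^{1/3}\,n^{-1/6}.$$
Put $\rho_0=(3+\sqrt{17})/2$, so that $\rho_0^{1/6}\approx1.236$, and
$$\mu(\rho)=\begin{cases}\infty,&\rho\le1,\\[2pt] \dfrac{b^2\sigma^6}{\sqrt{12}}\cdot\dfrac{2+3\rho-\rho^2}{\rho-1},&1<\rho\le\rho_0,\\[6pt]0,&\rho>\rho_0.\end{cases}$$

**Theorem 4.2.** *For a triad model,*
$$\lim_{n\to\infty}\mathrm{Pow}_n(\alpha,\delta_n)=\Phi\big(\mu(\rho)-z_\alpha\big).$$

**Theorem 4.3.** *For a general ERGM, the following hold.*

1. *If $\rho\le\rho_0$, the power of Algorithm 1 tends to $\Phi(\mu(\rho)-z_\alpha)$.*
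2. *If $\rho\le1$, there are tests whose size tends to zero and whose power tends to one. If $\rho>1$, every sequence of tests with vanishing size has vanishing power.*

The impossibility statements rest on a representation of the ERGM.

**Theorem 4.4.** *If $\rho>1$, there is a mixture $\widetilde{\mathbb Q}_n$ of IRGs from $\mathcal P_n(\delta_n)$ to which $\mathbb Q_n$ is contiguous. For a triad model with $\rho>\rho_0$, it can be chosen so that $d_{\mathrm{TV}}(\mathbb Q_n,\widetilde{\mathbb Q}_n)\to0$.*

**Remark 4.5.**

1. Power is monotone in $\delta$, so Theorem 4.2 extends to $\rho=0$ and $\rho=\infty$.
2. Theorem 4.4 constrains kernel Stein tests with any kernel and any calibration. Suppose a test rejects a triad model as above with probability tending to one. Then it does the same for some sequence of independent-edge models in $\mathcal P_n(1.24\,\delta_n^*)$.

We now outline the proof of Theorem 4.2. Complete proofs are in the Supplementary Material.

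*Outline.* Let $\kappa_\ell$ be the free cumulants of the spectrum of $\eta/\sqrt d$. For evenly spread errors, $C_\ell(\eta)$ is about $nd^{\ell/2}\kappa_\ell$, while the sampling noise in $C_\ell(Y)$ has order $n^{\ell/2}$. The ratio of these scales is $n\delta_n^\ell$. It diverges for $\ell\le5$, stays bounded for $\ell=6$, and vanishes for $\ell\ge7$.

An IRG which imitates the ERGM therefore needs $\kappa_3^2=1/\rho$ and $\kappa_4=\kappa_5=0$, with $\kappa_6$ as close to zero as possible. The Hankel matrix of the corresponding moments can be positive definite only if $\rho>1$. With $\kappa_6=0$, it is positive definite only if $\rho>\rho_0$. Between these values, the smallest admissible $\kappa_6$ gives $\mu(\rho)$.

Proposition 3.1 proves this obstruction for arbitrary errors. For the converse, we use a randomly rotated matrix with the required spectrum as the log-odds of an IRG. This is a matrix version of moment matching (Lepski et al., 1999). We control the resulting likelihood ratio through a Stein identity on the orthogonal group.

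## 5 CONCLUSION

For the dense models considered here, the evidence for triadic dependence survives errors in the edge probabilities up to $\delta_n^*$. For triad models it disappears entirely once the errors are about 24% larger. In between, it lies in the absence of hexagons that an independent-edge explanation would have to produce.

Several questions remain. Our results are asymptotic, and we have not studied Algorithm 1 on small networks. For ERGMs with larger subgraphs, we obtain the consistency threshold and a lower bound on the power, but not the exact curve. Sparse networks and non-constant reference probabilities are not covered.

---

# Supplementary Material

## A NOTATION AND TWO TOOLS

Constants $K,c>0$ may change from line to line, and $\tilde O$ hides powers of $\log n$. The graphs $\mathbf x^{(s,1)}$, $\mathbf x^{(s,0)}$ and $\mathbf x^s$ have coordinate $s$ set to one, set to zero and flipped, respectively. We put
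$$\Delta_sf=f(\mathbf x^{(s,1)})-f(\mathbf x^{(s,0)}),\qquad|\nabla f|^2=\sum_s(\Delta_sf)^2.$$
Let $S_j(Z)_{uv}$ be the sum, over self-avoiding $j$-edge paths from $u$ to $v$, of the product of the entries of $Z$ along the path. Thus $S_0=I$ and $\Delta_sC_6(Y)=12S_5(Y)_s$.

**Colouring** (Alon et al., 1995). Give the $n$ vertices independent uniform colours from the vertex set of $F$. Then $T_F$ is a constant times the expected sum over colour-respecting maps, and these maps are automatically injective. For example, with $\Pi_i$ the coordinate projection onto colour $i$,
$$S_j(Z)=(j+1)^{j+1}\,\mathbb E[\Pi_0Z\Pi_1\cdots Z\Pi_j].$$
By convexity, a norm bound which holds for every colouring passes to the original sum. In particular, $\|S_j(Z)\|_F\le K\|Z\|_F\|Z\|^{j-1}$ for $j\ge1$.

**Entropy.** If $\mathbb P$ is an IRG and $\Lambda=d\mathbb Q/d\mathbb P>0$, then
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\tfrac18\,\mathbb E_{\mathbb Q}|\nabla\log\Lambda|^2.\tag{1}$$
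This follows from tensorisation of entropy, since Bernoulli laws whose log-odds differ by $z$ have divergence at most $z^2/8$. We also use that bounded divergence makes $\Lambda$ uniformly integrable under $\mathbb P$, and hence makes $\mathbb Q$ contiguous to $\mathbb P$.

## B PROOFS UNDER THE NULL HYPOTHESIS

### B.1 Proof of Proposition 3.1

All counts and matrices $S_j$ are evaluated at $\eta$. Put $d_u=\sum_v\eta_{uv}^2\le d$. Let $C_{\ell,u}$ be the part of $C_\ell$ in which the first vertex is $u$. We have
$$\|S_1\|_F^2=\sum_ud_u,\quad\langle S_1,S_2\rangle=C_3,\quad\langle S_1,S_3\rangle=C_4,\quad\|S_2\|_F^2\le C_4+\sum_ud_u^2=O(nd^2).$$
In particular, $C_3=O(n^2)$ by Cauchy–Schwarz.

A two-edge path and a three-edge path with the same ends form either a five-cycle or a triangle with a doubled pendant edge. Hence
$$\langle S_2,S_3\rangle=C_5+2\sum_ud_uC_{3,u}+O(n^2).$$
The error removes pendant vertices which lie on the triangle. It is a multiple of $\sum\eta_{uv}^3(S_2)_{uv}$, which is at most $\sqrt{nd}\,\|S_2\|_F$ in absolute value.

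Two three-edge paths with the same ends form one of the following:

- a hexagon;
- a bowtie, in two ways;
- a four-cycle with a doubled pendant edge, in two ways;
- a doubled path;
- a four-cycle with a doubled diagonal.

Since $|\eta_{uv}|\le1$, the last type contributes $O(\|S_2\|_F^2+nd^2)$. Letting the pendant vertex in the third type range freely adds terms of the last type, and multiples of $\sum\eta_{uv}^3(S_3)_{uv}=\tilde O(n^{8/3})$. Therefore
$$\|S_3\|_F^2\le C_6+2T_\bowtie+2\sum_ud_uC_{4,u}+\sum_{u,v}\eta_{uv}^2d_ud_v+\tilde O(n^{8/3}).$$

Take $x=\tilde O(n^{1/3})$ and $z=\tilde O(n^{2/3})$, and let $S=S_3+xS_2+zS_1$. The squared norm of row $u$ of $S_2+xS_1$ is at most
$$C_{4,u}+\sum_v\eta_{uv}^2d_v+2xC_{3,u}+x^2d_u,$$
so this expression is non-negative. Multiply it by $2(d-d_u)$, sum over $u$, and add the result to $\|S\|_F^2$. Using $d_u(2d-d_u)\le d^2$ and $d(d_u+d_v)-d_ud_v\le d^2$, we obtain
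$$\|S\|_F^2\le C_6+2T_\bowtie+2xC_5+(2d+2z+x^2)C_4+(4d+2z)xC_3+nd(d^2+dx^2+z^2)+o(n^3).$$
The terms in $C_4$ and $C_5$ are $o(n^3)$, because $\eta\in\mathcal T_2$. The choices $x=-2C_3/(nd\nu)$ and $z=-xC_3/(nd)$ give
$$\|S\|_F^2\le C_6+2T_\bowtie+nd^3-\frac{4C_3^2}{n\nu}+o(n^3).\tag{2}$$

For a lower bound, note that
$$S_3=\eta^3-\mathrm{diag}(C_{3,u})-\mathrm{diag}(d_u)\,\eta-\eta\,\mathrm{diag}(d_u)+(\eta_{uv}^3)_{u,v},$$
and $|C_{3,u}|\le d\|\eta\|$. Thus $S$ and $S_3$ are both within $\tilde O(n^{4/3})$ of $\eta^3$ in operator norm. Let $\mathbf e=\mathbf 1/\sqrt n$. Then $\mathbf e^\top S_3\mathbf e=P_3/n$ and $\|\eta\mathbf e\|^2=P_2/n+O(d)$. Also $\|\eta^3\mathbf e\|\ge\|\eta\mathbf e\|^3$ by Jensen's inequality. As $S$ is symmetric,
$$\|S\|_F^2\ge2\|S\mathbf e\|^2-(\mathbf e^\top S\mathbf e)^2\ge2(P_2/n)^3-(P_3/n)^2-o(n^3).$$
Together with (2), this proves the proposition. ∎

### B.2 Proof of Proposition 3.2

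**Lemma B.1.** *The following hold uniformly over $\mathbf p\in\mathcal P_n(\delta_n)$ with $\|\eta\|\le2\sqrt n\log n$.*

1. *If $F$ is a path or a cycle on $v$ vertices, then $\mathrm{Var}\,T_F(Y)=\tilde O(n^v)$.*
2. *$\mathrm{Var}\,T_\bowtie(Y)=o(n^6)$.*
3. *$n^{-3}(C_6(Y)-C_6(\eta))$ has bounded variance and converges in law to $\mathcal N(0,12\sigma^{12})$.*

*Proof.* 1. Write $Y=\eta+W$, fix a colouring, and expand each edge of $F$. Consider a term containing $W$. Distinct placements of its $W$-edges are orthogonal. Its second moment is therefore bounded by a product over the maximal $\eta$-paths, with a factor $n$ for each remaining vertex. An $\eta$-path with $j$ edges contributes at most

- $\|\eta\|_F^2\|\eta\|^{2j-2}=\tilde O(n^{j+1-1/3})$, if both its ends meet $W$-edges;
- $n\|\eta\|^{2j}=\tilde O(n^{j+1})$, if one end is free.

This proves the claim. For cycles, it also shows that the mixed terms have second moment $\tilde O(n^{v-1/3})$.

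2. A coloured bowtie sum has the form $\sum_uV_uV'_u$. Here $V_u=(\Pi_0Y\Pi_1Y\Pi_2Y\Pi_0)_{uu}$, and $V'$ is an independent vector of the same form.

For a unit vector $\mathbf c$, expand $\sum c_uV_u$ as above. Terms with at least two $W$-edges have variance at most $n^2$, and terms with one have variance at most $\|\eta\|^4$. Both covariance matrices therefore have norm $\tilde O(n^2)$. Since $|\mathbb EV_u|\le d\|\eta\|$, the bowtie sum has variance $\tilde O(n^2\cdot n^{10/3}+n^5)=o(n^6)$.

3. By the first part, we may replace $C_6(Y)-C_6(\eta)$ by $C_6(W)$. Couple $W$ entrywise with the centred adjacency matrix $W^0$ of a sample from $\mathbb P_p$, so that $\mathbb E(W_s-W^0_s)^2\le|\eta_s|$. Orthogonality gives
$$\mathbb E\big(C_6(W)-C_6(W^0)\big)^2\le Kn^4\sum_s|\eta_s|=o(n^6).$$
The normal limit of $n^{-3}C_6(W^0)$ is classical (Janson, 1994). ∎

We now prove the proposition. Uniformly in $\mathbf p$, we have $\|W\|=O_P(\sqrt n)$. If $\eta\notin\mathcal T_2$, this bound and Lemma B.1 show that $\mathbb P_{\mathbf p}(Y\in\mathcal T_1)\to0$.

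If $\eta\in\mathcal T_2$, then $C_3(\eta)$ and $P_2(\eta)$ are $\tilde O(n^2)$, and $P_3(\eta)=\tilde O(n^{5/2})$. Since $\nu\ge1/\log n$, Lemma B.1 gives
$$\Gamma(Y)=\Gamma(\eta)-\big(C_6(Y)-C_6(\eta)\big)+o_P(n^3).$$
Proposition 3.1 and the normal limit finish the proof. ∎

## C ESTIMATES UNDER THE ERGM

In this section $\mathbf X\sim\mathbb Q_n$. We write $\xi=O_*(\ell_n)$ if $\|\xi\|_{L^q}=O(\ell_n)$ for every fixed $q$. For a set $J$ of vertex pairs, $v(J)$ is the number of vertices it covers, and $y_J=\prod_{s\in J}y_s$. We also put $D_u=\sum_vy_{uv}$.

Let $\bar H=H-\mathrm{logit}(p)\sum_sx_s$, so that $\mathbb Q_n\propto e^{\bar H}\mathbb P_p$. Counting homomorphisms shows that the mixed difference of $H$ in the coordinates $J$ is $O(n^{2-v(J)})$, uniformly in $\mathbf x$. In the multilinear expansion $\bar H=\sum_J\hat h_Jy_J$, the same count gives
$$\hat h_J=O(n^{2-v(J)}),\quad\hat h_{\rm edge}=O(n^{-1}),\quad\hat h_{\text{two-star}}=\frac an+O(n^{-2}),\quad\hat h_{\rm triangle}=\frac bn+O(n^{-2}).\tag{3}$$
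Since $\Delta_sH$ is bounded,
$$\mathbb Q_n(\mathbf x^s)\le K\,\mathbb Q_n(\mathbf x).\tag{4}$$

### C.1 Concentration

The idea of obtaining concentration from metastable mixing appears in Winstein (2025).

**Lemma C.1.** *For every $f$, $\mathrm{Var}f\le K\,\mathbb E|\nabla f|^2+Ke^{-cn}\|f\|_\infty^2$. If $|f|$ and $1/\ell_n$ are bounded by a power of $n$ and $|\nabla f|=O_*(\ell_n)$, then $f=\mathbb Ef+O_*(\ell_n)$.*

*Proof.* In the Dobrushin case, the influences are bounded by a symmetric matrix with row sums at most $\frac12\sum|\beta_i|e_i(e_i-1)<1$. The variance bound is then Theorem 2.1 of Wu (2006).

In the ferromagnetic case, we use Theorems 1.3 and 4.5, Corollary 4.7 and Lemmas 4.4, 4.8 and 4.9 of Bresler et al. (2024). They provide $p'>p$ and a set $\mathcal U$ of graphs with three properties.

- The monotone coupling of Glauber dynamics contracts the expected Hamming distance between ordered graphs in $\mathcal U$ by a factor $1-c/n^2$.
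- A chain started from $\mathbb Q_n$ or $\mathbb P_{p'}$ stays in $\mathcal U$ for $e^{cn}$ steps, except with probability $Ke^{-cn}$.
- A sample from $\mathbb Q_n$ can be coupled below a sample from $\mathbb P_{p'}$, except with probability $Ke^{-cn}$.

Take two independent copies of the last coupling. Join their upper graphs by replacing one coordinate at a time. Every intermediate graph has law $\mathbb P_{p'}$, and consecutive graphs are ordered. Run all the chains with the same updates for $t=n^3$ steps. By the three properties, they coalesce except with probability $Ke^{-cn}$. Hence the Glauber kernel $\mathsf P$ satisfies $\mathrm{Var}(\mathsf P^tf)\le Ke^{-cn}\|f\|_\infty^2$.

For small $c'$, the spectral mass of $f-\mathbb Ef$ on $[1-c'/n^2,1]$ is therefore at most $Ke^{-cn/2}\|f\|_\infty^2$. The remaining mass is at most $n^2\langle f,(I-\mathsf P)f\rangle/c'\le K\mathbb E|\nabla f|^2$. This proves the variance bound.

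For $g\ge0$, put $|\nabla^+g|^2=\sum_s(g(\mathbf x)-g(\mathbf x^s))_+^2$. By (4), $\mathbb E|\nabla g^q|^2\le K_q\mathbb E[g^{2q-2}|\nabla^+g|^2]$. The variance bound and Hölder's inequality then give
$$\|g\|_{2q}\le K_q\big(\|g\|_q+\||\nabla^+g|\|_{2q}+e^{-c_qn}\|g\|_\infty\big).\tag{5}$$
Iterating (5) with $g=|f-\mathbb Ef|$ proves the second claim. ∎

### C.2 Correlations and Change Statistics

Define the weight $w(J)=n^{-1/2}$ if $|J|=1$, and $w(J)=n^{2-v(J)}$ if $|J|\ge2$.

**Lemma C.2.** *We have $\Delta_s\bar H=O_*(n^{-1/2})$. Let $F$ be a fixed non-empty set of pairs, and let $\psi$ be a bounded function of finitely many other coordinates. Then $\mathbb Ey_F=O(1/n)$ and*
$$\mathbb E[y_F\psi]=O\Big(\max\prod_Jw(J)\Big),\tag{6}$$
*where the maximum is over partitions of $F$ into connected pieces $J$.*

*Proof.* Define $p_n$ by $\mathrm{logit}(p_n)=\mathbb E\Delta_sH$. For now, centre all variables at $p_n$. Since $|\nabla\Delta_sH|^2=O(1/n)$, Lemma C.1 gives $\Delta_sH=\mathrm{logit}(p_n)+O_*(n^{-1/2})$. Taylor's formula then gives $\mathbb EX_s=p_n+O(1/n)$.

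Let $U$ be a fixed vertex set which supports $F$ and $\psi$. Condition on all pairs not contained in $U$. The remaining coordinates follow the product law tilted by
$$\prod_{J\ne\emptyset}\big(1+(e^{h_Jy_J}-1)\big),\qquad h_J=O_*(w(J)),\tag{7}$$
where $J$ ranges over sets of pairs in $U$, and the $h_J$ are bounded. The normalising constant is bounded below and equals $1+O_*(n^{-1/2})$.

On expanding (7), only families of sets which cover $F$ contribute to $\mathbb E[y_F\psi]$. Shrinking a set, discarding it, or splitting it into components does not decrease the weight of a family. This proves (6), whose right side is $O(1/n)$ when $|F|\ge2$.

It follows that $\mathbb E\Delta_sH=2\sum\beta_ie_ip_n^{e_i-1}+O(1/n)$, that is, $\mathcal L'(p_n)=O(1/n)$. The edge density converges to $p$ (Chatterjee and Diaconis, 2013, Theorems 4.2 and 6.2), and $\mathcal L''(p)<0$. Hence $p_n=p+O(1/n)$, and the argument can be repeated with $p$ in place of $p_n$. ∎

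In particular, $\mathbb Ey_F=O(n^{-\ell/2})$ for a cycle of length $\ell\ge4$.

A *rooted sum* is defined like $T_F(Y)$, except that some vertices of $F$ have prescribed images. The other vertices are called free, and must not be isolated. Bounds on such sums are in the spirit of Sambale and Sinulis (2020).

**Lemma C.3.**

1. *$\|Y\|=O_*(\sqrt n)$.*
2. *A rooted sum with $r$ free vertices is $O_*(n^{r-\min(r,2)/2})$.*
3. *For $s=uv$,*
$$\Delta_s\bar H=\hat h_{\rm edge}+\frac an(D_u+D_v-2y_s)+\frac bn(Y^2)_s+r_s,$$
*where $r_s=O_*(1/n)$. For a triad model, $r_s=0$.*
4. *$\|S_5(Y)-(Y^5-4n\sigma^2Y^3+3n^2\sigma^4Y)\|_F=O_*(n^{5/2})$.*

*Proof.* 1. By (1), $\mathrm{KL}(\mathbb Q_n\|\mathbb P_p)=O(n)$. Hoeffding's inequality and a net of the sphere give $\log\mathbb E_{\mathbb P_p}e^{c\|Y\|^2}=O(n)$. The variational formula for entropy now yields $\mathbb E\|Y\|^2=O(n)$. Testing against an extremal eigenvector shows that $|\nabla^+\|Y\||^2\le2$, so (5) applies.

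2. Use induction on the number of edges. The case $r=0$ is trivial. For $r\ge1$, the mean is $O(n^{r-1})$ by Lemma C.2.

There are $O(n^j)$ pairs with $j$ endpoints outside the prescribed vertices. The difference in such a coordinate is a bounded combination of rooted sums with fewer edges and $r-j$ free vertices. These pairs contribute $O_*(n^{2r-j-\min(r-j,2)})$ to the squared gradient. Since $j+\min(r-j,2)\ge\min(r,2)$, Lemma C.1 completes the induction.

3. Apply part 2 to the expansion (3), grouping the sets $J\ni s$ by isomorphism type.

4. For every colouring, Lemmas C.1 and C.2 give $(Y\Pi_1\mathbf 1)_u=O_*(\sqrt n)$ and
$$(\Pi_0Y\Pi_1\cdots\Pi_iY\Pi_0)_{uu}=O_*(n^{i/2}),\qquad i\ge2.\tag{8}$$
Indeed, the mean in (8) is $O(n^{i/2})$, and the gradient is at most $K\|Y\|^i$.

Multiplying $S_j$ by $Y$ prepends a vertex to a self-avoiding path. This vertex is new, or causes an immediate backtrack, or closes a cycle. For a backtrack, use $y_s^2=\sigma^2+(1-2p)y_s$. After colouring, each unwanted term is a diagonal matrix of the sums just bounded, multiplied by a path matrix. Hence
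$$YS_j=S_{j+1}+n\sigma^2S_{j-1}+\mathcal E_j,\qquad\|\mathcal E_j\|_F=O_*(n^{(j+1)/2}).$$
Iterating from $S_0=I$ and $S_1=Y$ proves the claim. ∎

### C.3 Limits of the Counts

**Lemma C.4.** *We have $a\sigma^2<1$ and $\mathbb Q_n(Y\in\mathcal T_1)\to1$. Put $\gamma=a\sigma^4/(1-a\sigma^2)$. In probability,*
$$n^{-2}C_3\to b\sigma^6,\quad n^{-3}T_\bowtie\to b^2\sigma^{12},\quad n^{-2}P_2\to\gamma,\quad n^{-5/2}P_3\to0.$$
*Moreover, $n^{-3}C_6$ converges in law to $\mathcal N(2\gamma^3,12\sigma^{12})$.*

*Proof. Step 1: local fields.* For distinct $u,v$ in a fixed set $U$, let $\xi_u=D_u/\sqrt n$ and $\xi_{uv}=(Y^2)_{uv}/\sqrt n$. Let $q_s$ be the conditional probability of edge $s$ given all others. The Stein identity for Glauber dynamics is
$$\mathbb E[y_sG]=\mathbb E[(q_s-p)G]+\mathbb E[q_s(1-q_s)\Delta_sG].$$
Since $q_s-p=\sigma^2\Delta_s\bar H+O_*(1/n)$, Lemma C.3 gives
$$\sum_{w\notin U}(q_{uw}-p)=a\sigma^2D_u+O_*(1),\qquad\sum_{w\notin U}(q_{uw}-p)y_{vw}=O_*(1).$$
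For a polynomial $f$ in the variables $\xi$, and $w\notin U$,
$$\Delta_{uw}f=n^{-1/2}\Big(\partial_uf+\sum_{v'\in U\setminus\{u\}}y_{v'w}\partial_{uv'}f\Big)+O_*(1/n).$$
Apply the Stein identity at $s=uw$ with $G=f$ and with $G=y_{vw}f$, and sum over $w$. We obtain
$$(1-a\sigma^2)\,\mathbb E[\xi_uf]=\sigma^2\,\mathbb E\partial_uf+o(1),\qquad\mathbb E[\xi_{uv}f]=\sigma^4\,\mathbb E\partial_{uv}f+o(1).$$
Taking $f=\xi_u$ shows that $a\sigma^2<1$. By induction on the degree, all joint moments converge to those of independent centred normal variables. Their variances are $\sigma^2/(1-a\sigma^2)$ for $\xi_u$ and $\sigma^4$ for $\xi_{uv}$.

*Step 2: leading correlations.* In (7), we have $\sqrt n\,h_{uv}=a(\xi_u+\xi_v)+b\xi_{uv}+O_*(n^{-1/2})$. By Lemma C.3(2), $h_J=\hat h_J+O_*(n^{-3/2})$ for two-stars and triangles.

For a triangle or a bowtie, the cover by its triangles dominates all other covers by a factor $\sqrt n$. Thus $\mathbb Ey_F\sim b\sigma^6/n$ for a triangle, and $\mathbb Ey_F\sim b^2\sigma^{12}/n^2$ for a bowtie.

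Next, let $F$ be a vertex-disjoint union of paths and hexagons, and let $\psi$ depend only on pairs which are vertex-disjoint from $F$. Every cover has weight at most $n^{-|F|/2}$. For equality, each edge of $F$ must be covered once, by single edges, two-stars in $F$, or triangles containing a two-star of $F$. In such a cover the third edge of a triangle occurs nowhere else, so the leading term vanishes if a triangle is used.

Apply Step 1 and Wick's formula to the single edges. Each adjacent pair then receives total weight $\sigma^4\big(a+a^2\sigma^2/(1-a\sigma^2)\big)=\gamma$. Consequently,
$$n^{|F|/2}\,\mathbb E[y_F\psi]\to\mathbb E_{\mathbb P_p}[\psi]\sum\gamma^{|F|/2},\tag{9}$$
where the sum is over the partitions of $F$ into two-stars. A hexagon has two such partitions, and a three-edge path has none.

*Step 3: concentration.* Colouring and Lemma C.3(1) give $|\nabla T_F|=O_*(n^{v(F)/2})$ for paths and cycles. For a coloured bowtie, the gradient is at most $K\|Y\|^2$ times the sum of the norms of its two vectors of triangle sums. By (8), this is $O_*(n^{5/2})$. Together with Step 2 and Lemmas C.1 and C.2, these bounds prove all claims except the last.

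*Step 4: hexagons.* Expand a fixed moment of $C_6$ according to the overlap pattern of the hexagons. Apply (6), with $F$ the set of edges used exactly once. The bound factorises over the components of the union.

Consider a component formed by $j$ hexagons. Suppose it has $v$ vertices and $e$ edges, of which $e_1$ are used once, and let $r=e-v+1$ be its cycle rank. Since $6j\ge2e-e_1$,
$$v\le3j+e_1/2-(r-1).$$
For a connected piece $J$ with cycle rank $r(J)$, write $w(J)=n^{-|J|/2+g(J)}$. Then $g=0$ for a single edge, and $g(J)=r(J)+1-|J|/2$ otherwise. In particular, $g(J)\le r(J)$. The pieces are edge-disjoint, so $\sum r(J)\le r$.

Suppose $r\ge2$. We claim that $\sum g(J)\le r-3/2$. This is immediate if some piece has at least five edges. Otherwise only triangles have $g>0$, and they have $g=1/2$. Edge-disjoint triangles and a hexagon are linearly independent in the cycle space, so there are at most $r-1$ triangles. As $(r-1)/2\le r-3/2$, the claim follows. Such a component therefore contributes $O(n^{3j-1/2})$.

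If $r=1$, the component is one hexagon used $j$ times. It contributes $O(n^{3j})$, and $o(n^{3j})$ if $j\ge3$.

Thus only disjoint single and double hexagons survive. By (9), a single hexagon has weight $2\gamma^3$. A double hexagon has weight $12\sigma^{12}$, since two labelled hexagons can coincide in twelve ways. The limits are the moments of $\mathcal N(2\gamma^3,12\sigma^{12})$. ∎

## D STEIN'S METHOD ON THE ORTHOGONAL GROUP

Write $\tau=n^{-1}\mathrm{tr}$. Let $A$ be a real diagonal matrix of bounded norm, with moments $m_j=\tau(A^j)$ and $m_1=0$. Its free cumulants of orders two to six are
$$\kappa_2=m_2,\quad\kappa_3=m_3,\quad\kappa_4=m_4-2m_2^2,\quad\kappa_5=m_5-5m_2m_3,\quad\kappa_6=m_6-6m_2m_4-3m_3^2+7m_2^3.$$
Let $M=OAO^\top$, with $O$ Haar distributed on $SO(n)$. For a symmetric matrix $B$, let $\mathbb E_B$ denote expectation after tilting by $\exp(\frac n2\mathrm{tr}\,MB)$.

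The next lemma follows the Schwinger–Dyson approach of Collins et al. (2009). We give a proof because we need a remainder bound in operator norm.

**Lemma D.1.** *For large $n$ and all symmetric $B$,*
$$\mathbb E_BM=\sum_{i+\deg\zeta\le8}\big(\omega_{i,\zeta}+O(1/n)\big)\,\zeta(B)\,B^i+\mathcal R,\qquad\|\mathcal R\|\le K\|B\|^9.$$
*Here $\zeta$ ranges over products of traces $\tau(B^\ell)$, including the empty product $1$. The $\omega_{i,\zeta}$ are fixed polynomials in the moments $m_j$, and the $O(1/n)$ terms do not depend on $B$. For $1\le i\le5$, $\omega_{i,1}=\kappa_{i+1}+O(1/n)$.*

*Proof.* Let $J$ range over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$. For every matrix $U$,
$$\sum_JJUJ=U^\top-(\mathrm{tr}\,U)I,\qquad\sum_JJ\,\mathrm{tr}(JU)=U^\top-U.\tag{10}$$
Let $\partial_J$ be the derivative along the rotation generated by $J$, so that $\partial_JM=[J,M]$. Invariance of Haar measure gives the Stein identity
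$$\mathbb E_B\big[\tfrac1n\partial_JG+\tfrac12\mathrm{tr}(J[M,B])\,G\big]=0.$$

A *monomial* is a word in $M$ and $B$, multiplied by normalised traces of words which each contain $B$. Take a monomial $G$ containing $M$. Select a maximal block $M^j$, reading cyclically inside a trace. Write $G[U]$ for the result of replacing this block by $U$. Apply the Stein identity to $G[[J,M^j]]$ and sum over $J$. By (10),
$$\mathbb E_BG=m_j\,\mathbb E_BG[I]-\tfrac12\,\mathbb E_BG\big[[[M,B],M^j]\big]+\text{cross terms}.\tag{11}$$
The cross terms arise when $\partial_J$ acts on another block, and they are of two kinds.

- If that block is in the same word, the first identity in (10) splits off a new trace. It also gives transposed terms with coefficients $O(1/n)$. All resulting traces contain $B$, because distinct maximal blocks are separated by $B$.
- If that block is in another word, the second identity gives monomials with coefficients $O(n^{-2})$.

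Consider the finitely many formal monomials which contain $M$, have a given degree in $B$, and have bounded degree in $M$. By (11), the vector $\mathbf v$ of their expectations satisfies
$$\mathbf v=(\mathsf N+O(1/n))\,\mathbf v+\mathbf f,$$
with scalar coefficients. The vector $\mathbf f$ involves only monomials without $M$, and monomials whose degree in $B$ is one higher.

Each entry of $\mathsf N$ deletes a block or adds a trace. It therefore strictly decreases the number of letters $M$ minus the number of traces, so $\mathsf N$ is nilpotent. Hence the system has inverse $\sum_\ell\mathsf N^\ell+O(1/n)$, and the leading term is polynomial in the $m_j$.

Start with $G=M$ and repeat until the degree in $B$ reaches nine. The remaining monomials have norm at most $K\|B\|^9$, which proves the expansion.

To identify $\omega_{i,1}$, take $B=te_1e_1^\top$, as in Guionnet and Maïda (2005). Each trace then carries a factor $1/n$. With $h=n/2$, comparing coefficients of $t^i$ gives
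$$\omega_{i,1}=\frac{h^i}{i!}\,\mathrm{cum}_{i+1}(M_{11})+O(1/n),$$
where the cumulant is taken under Haar measure. The squared entries of a row of $O$ have a Dirichlet$(\frac12,\dots,\frac12)$ law. Therefore
$$\mathbb EM_{11}^j=\frac{\mathbb EV^j}{h(h+1)\cdots(h+j-1)},$$
where $V$ is a sum of independent Gamma$(\frac12)$ variables weighted by the entries of $A$. The $j$th cumulant of $V$ is $h(j-1)!\,m_j$. Substitution gives $\mathrm{cum}_j(M_{11})=(j-1)!\,h^{1-j}(\kappa_j+O(1/n))$ for $2\le j\le6$. ∎

We need two further facts. First, (11) has no cross terms for $G=M^j$, so
$$\|\mathbb E_BM^j-m_jI\|\le K\|B\|,\qquad j=1,2.\tag{12}$$
Second, $SO(n)$ has Ricci curvature $(n-2)/4$ in the Frobenius metric, and the exponent of the tilt has Hessian bounded by $2n\|A\|\|B\|$. For $\|B\|\le c$, the Bakry–Émery criterion (Anderson et al., 2010, Section 4.4.2) therefore gives Gaussian concentration at scale $n^{-1/2}$. With probability $1-o(1)$ under the tilted law,
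$$\max_{u,v}\big|(M^j-\mathbb E_BM^j)_{uv}\big|\le K\sqrt{\log n/n},\qquad j=1,2.\tag{13}$$

## E THE LEAST FAVOURABLE MODELS

Suppose $\rho>1$. Fix $\rho'\in(1,\rho)$ and put $k=\mathrm{sign}(b)/\sqrt{\rho'}$. Fix $\kappa\ge0$ with
$$\kappa>\frac{4k^2}{1-k^2}-1-2k^2=\frac{2+3\rho'-\rho'^2}{\rho'(\rho'-1)}.\tag{14}$$
Set
$$\theta=(bn/k)^{1/3},\qquad\lambda=\kappa b^2\rho'/12,\qquad\varepsilon=n^{-1/6},\qquad B=\theta Y/n.$$
By Lemma C.3, $\|B\|=O_*(\varepsilon)$.

### E.1 Choice of the Spectrum

**Lemma E.1.** *There are diagonal matrices $A$ of bounded norm, with $m_1=0$ and $m_2\to1$, such that the Haar average $I_1(\mathbf x)=\mathbb E\exp(\theta\sum_sM_sy_s)$ satisfies*
$$\Delta_s\log I_1=c_n'+\frac bn(Y^2)_s+\frac\lambda{n^3}\Delta_sC_6(Y)+r_s'.$$
*Here $c_n'=O(n^{-1/3})$ is deterministic, and $\mathbb E_{\mathbb Q_n}\sum_sr_s'^2\to0$.*

*Proof.* Let $\mathcal M(B)$ be the polynomial part of the expansion in Lemma D.1. Only its off-diagonal entries matter, so we take $i\ge1$. As $\tau(B)=0$, non-empty trace products have degree at least two.

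Flipping an edge changes $B$ by a rank-two matrix of norm $\theta/n$. Lemma C.1 therefore gives $\zeta(B)=\mathbb E\zeta(B)+O_*(\varepsilon^{\deg\zeta}n^{-1/2})$. Also
$$\|\theta B^i\|_F=O_*(\varepsilon^{i-5}).\tag{15}$$
Hence, off the diagonal, $\theta\mathcal M(B)$ equals $\theta\sum_{i=1}^8c_iB^i$ up to a Frobenius error $O_*(\varepsilon)$. The $c_i$ are deterministic and bounded. For $i\le5$,
$$c_i=\kappa_{i+1}+f_i(\mathbf m)+O(1/n),$$
where $f_i$ is a polynomial of bounded degree in the moments $\mathbf m=(m_j)$. Its coefficients are $O(\varepsilon^2)$ and do not depend on $A$.

The free cumulants $(\kappa_2,\dots,\kappa_6)=(1,k,0,0,\kappa)$ correspond to the moments
$$(m_0,\dots,m_6)=(1,\,0,\,1,\,k,\,2,\,5k,\,5+3k^2+\kappa).$$
The successive pivots of their $4\times4$ Hankel matrix are
$$1,\quad1,\quad1-k^2,\quad\kappa+1+2k^2-\frac{4k^2}{1-k^2},$$
and these are positive by (14). Set $m_7=0$. Gaussian quadrature then gives a four-point distribution with these moments, and this distribution depends smoothly on small changes in the moments. Let $\mathbf m^0$ be its moment sequence.

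Now change the third and fourth free cumulants to
$$k-f_2(\mathbf m^0)\qquad\text{and}\qquad-4\sigma^2\kappa\theta^2/n-f_3(\mathbf m^0).$$
Round the weights of the resulting distribution to multiples of $1/n$, and subtract its mean. This defines $A$. Its moments differ from $\mathbf m^0$ by $O(\varepsilon^2)$, so
$$c_2=k+O(\varepsilon^4),\quad c_3=-4\sigma^2\kappa\theta^2/n+O(\varepsilon^4),\quad c_4=O(\varepsilon^2),\quad c_5=\kappa+O(\varepsilon^2).$$
By (15) and Lemma C.3(4), there is a deterministic $t_n=O(n^{-1/3})$ such that
$$\theta\mathcal M(B)_s=t_ny_s+\frac bn(Y^2)_s+\frac{12\lambda}{n^3}S_5(Y)_s+r''_s,\qquad\mathbb E\sum_sr_s''^2\to0.\tag{16}$$

Finally, let $B^{s,z}$ be $B$ with $y_s$ replaced by $z$. Then
$$\Delta_s\log I_1=\theta\int_{-p}^{1-p}(\mathbb E_{B^{s,z}}M)_s\,dz.$$
Replacing the integrand by $\mathcal M(B^{s,z})_s$ costs $O_*(\theta\varepsilon^9)=O_*(\varepsilon/n)$. The terms of degree at most two are affine in $z$. After multiplication by $\theta$, the other terms have second derivative $O_*(\theta^3\varepsilon/n^2)=O_*(\varepsilon/n)$. The trapezoidal rule therefore also has error $O_*(\varepsilon/n)$.

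By (4), the error bound in (16) applies at both endpoints. Since $(Y^2)_s$ and $S_5(Y)_s$ do not depend on $y_s$, the lemma follows with $c_n'=t_n(\frac12-p)$. ∎

### E.2 The Mixture

For the two-star term, we use the Gaussian transformation of Park and Newman (2004). This is where $a\ge0$ is needed. Let $g_u$ be independent standard normal variables, independent of $M$, and put
$$\Theta_{uv}=\theta M_{uv}+\sqrt{a/n}\,(g_u+g_v).$$
Its Laplace transform is
$$I(\mathbf x)=\mathbb Ee^{\sum_s\Theta_sy_s}=I_1(\mathbf x)\exp\Big(\frac a{2n}\sum_uD_u^2\Big).$$

Draw $\mathbf X\sim\mathbb Q_n$, and then draw $\Theta$ from its law tilted by $e^{\sum\Theta_sy_s}/I(\mathbf X)$. Let $\pi$ be the marginal law of $\Theta$, and let $\mathbb Q_\Theta$ be the conditional law of $\mathbf X$ given $\Theta$. Thus $\mathbb Q_n=\int\mathbb Q_\Theta\,d\pi$.

Let $\mathbb P_\Theta$ be the IRG with log-odds $\mathrm{logit}(p)+\Theta_s-\bar c_n$, where
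$$\bar c_n=c_n'+a(1-2p)/n-\hat h_{\rm edge}=O(n^{-1/3}),$$
and let $\eta$ be its error matrix. The likelihood ratio $\Lambda=d\mathbb Q_\Theta/d\mathbb P_\Theta$ is proportional to $\exp(\bar H-\log I+\bar c_n\sum_sy_s)$. By Lemmas C.3(3) and E.1,
$$\log\Lambda=R-Z,\qquad Z=\frac\lambda{n^3}\big(C_6(Y)-C_6(\eta)\big),\qquad\Delta_sR=r_s-r_s'.\tag{17}$$
Therefore $\mathbb E_{\mathbb Q_n}|\nabla R|^2$ is bounded, and it tends to zero for a triad model. Since $|\nabla Z|=O_*(1)$, inequality (1) gives
$$\int\mathrm{KL}(\mathbb Q_\Theta\|\mathbb P_\Theta)\,d\pi=O(1).\tag{18}$$
For a triad model with $\kappa=0$, the integral in (18) tends to zero.

**Lemma E.2.** *With $\pi$-probability tending to one, the edge probabilities of $\mathbb P_\Theta$ lie in $\mathcal P_n(\delta_n)$, and $\|\eta\|\le2\sqrt n\log n$.*

*Proof.* Split $\Theta_s-\bar c_n$ into $\theta(M-\mathbb E_BM)_s$ and a remainder. By (12) and (13), the first part has uniformly vanishing entries, and its row norms are at most $\theta(1+o_P(1))$.

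Given $\mathbf X$, we have $g_u\sim\mathcal N(\sqrt{a/n}\,D_u,1)$, so $g_u=O_*(1)$. With (12), this shows that the largest row norm of the remainder is $O_P(n^{1/6})=o_P(\theta)$.

The logistic function is Lipschitz and has derivative $\sigma^2$ at $\mathrm{logit}(p)$. All row norms of $\eta$ are therefore at most
$$\sigma^2\theta\,(1+o_P(1))=\sqrt n\,\rho'^{1/6}\delta_n^*\,(1+o_P(1)).$$
As $\rho'<\rho$, the first claim follows.

Under $\mathbb P_\Theta$, we have $\|Y-\eta\|\le\sqrt n\log n$ with probability tending to one, uniformly in $\Theta$. By (18), the same holds under the joint law of $(\mathbf X,\Theta)$. Lemma C.3(1) now gives the second claim. ∎

### E.3 Proofs of the Theorems

**Proof of Theorem 4.4.** By convexity and (18), $\mathrm{KL}(\mathbb Q_n\|\int\mathbb P_\Theta\,d\pi)$ is bounded, which gives contiguity.

For a triad model with $\rho>\rho_0$, choose $\rho'\in(\rho_0,\rho)$. Then $\kappa=0$ satisfies (14), so the divergence tends to zero. Pinsker's inequality gives convergence in total variation.

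Finally, condition $\pi$ on the event in Lemma E.2. This changes the mixture by $o(1)$ in total variation. ∎

**Proof of Theorem 4.3.** We have $nd^3\sim\rho b^2\sigma^{12}n^3$. By Lemma C.4, $\nu\to\max\{1-1/\rho,0\}$ in probability.

If $\rho\le1$, it follows that $n^{-3}\Gamma(Y)\to\infty$ in probability. If $\rho>1$, the term $2(P_2/n)^3$ cancels the limiting mean of $C_6$. Then $n^{-3}\Gamma(Y)$ is asymptotically normal, with variance $12\sigma^{12}$ and mean
$$b^2\sigma^{12}\Big(\frac{4\rho}{\rho-1}-\rho-2\Big)=b^2\sigma^{12}\,\frac{2+3\rho-\rho^2}{\rho-1}.$$
Since $\mathbb Q_n(Y\in\mathcal T_1)\to1$, this proves part 1.

For $\rho\le1$, part 2 follows from Proposition 3.2 on letting $\alpha$ tend to zero sufficiently slowly. For $\rho>1$, it follows from Theorem 4.4. ∎

**Proof of Theorem 4.2.** For the lower bound when $\rho\le\rho_0$, use Algorithm 1 at a level $\alpha'<\alpha$, and let $\alpha'\uparrow\alpha$. When $\rho>\rho_0$, reject at random with probability $\alpha$.

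For the upper bound, we may assume $\rho>1$. Fix a large $L$. By Markov's inequality, there are sets $\mathcal G_n$ with $\pi(\mathcal G_n)\ge1-K/L-o(1)$ on which the conclusions of Lemma E.2 hold and, uniformly,
$$\mathrm{KL}(\mathbb Q_\Theta\|\mathbb P_\Theta)\le L,\qquad\mathbb E_{\mathbb Q_\Theta}|\nabla R|^2\to0.$$
Take any sequence $\Theta\in\mathcal G_n$ and work under $\mathbb P_\Theta$. By Lemma B.1, $Z$ has bounded variance and converges in law to $\mathcal N(0,\varsigma^2)$, where $\varsigma=\sqrt{12}\,\lambda\sigma^6$.

We show that $R$ is asymptotically constant. Let $\phi$ be the logistic function, so that
$$|\phi(r)-\phi(r')|^2\le(e^r+e^{r'})|r-r'|^2.$$
Let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $t>0$, put $f=\chi(Z/t)\phi(R)$.

The difference $|\Delta_sf|$ is at most $|\Delta_sZ|/t$, plus $|\Delta_s\phi(R)|$ in the case that $|Z|\le2t$ at both endpoints. In that case, (17) gives $e^R\le e^{2t}\Lambda$ at both endpoints. Since $Z$ has degree six, $\sum_sp_s(1-p_s)\mathbb E(\Delta_sZ)^2\le6\,\mathrm{Var}Z$. The Efron–Stein inequality now gives
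$$\mathrm{Var}f\le K/t^2+Ke^{2t}\,\mathbb E_{\mathbb Q_\Theta}|\nabla R|^2.$$
Also $\mathbb E(f-\phi(R))^2\le\mathbb P_\Theta(|Z|>t)\le K/t^2$. Letting $n\to\infty$ and then $t\to\infty$ shows that $\mathrm{Var}\,\phi(R)\to0$.

Along subsequences, $R$ therefore converges in probability to a constant in $[-\infty,\infty]$. The ratio $\Lambda=e^{R-Z}$ is uniformly integrable and has mean one, so this constant is $-\varsigma^2/2$. Hence $\log\Lambda$ converges in law to $\mathcal N(-\varsigma^2/2,\varsigma^2)$.

A test of size at most $\alpha$ has level at most $\alpha$ under $\mathbb P_\Theta$. By the Neyman–Pearson lemma, its power under $\mathbb Q_\Theta$ is at most $\Phi(\varsigma-z_\alpha)+o(1)$, uniformly on $\mathcal G_n$. Averaging over $\pi$ and letting $L\to\infty$ gives
$$\limsup_n\mathrm{Pow}_n(\alpha,\delta_n)\le\Phi(\varsigma-z_\alpha),\qquad\varsigma=\frac{b^2\sigma^6}{\sqrt{12}}\,\kappa\rho'.$$
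By (14), the infimum of $\varsigma$ over the admissible values of $\kappa$ is $\mu(\rho')$. Letting $\rho'\uparrow\rho$ completes the proof. ∎
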